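# Multi-Objective LQR with an Inexact Model: Lower Bounds and Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the Pareto front of the multi-objective linear quadratic regulator (LQR) can be covered using a model with small error $\delta$. Jadbabaie, Shah, and Sinclair showed that certainty equivalence on a fine grid of scalarization weights has error $O(\delta)$. Under a rank condition on the model, we prove that this rate is tight for their algorithm whenever the front is not a single point. However, allowing slightly negative weights reduces the error to $O(\delta^2)$. We determine the worst-case error of both algorithms up to an absolute constant.

We then give a limit for all methods. Fix any positive definite costs and almost any stabilizable model, with $n$ states, $d$ inputs, and a front of dimension $r$. For small $\epsilon$ and $\delta$, the shortest list of static gains that $\epsilon$-covers the front of every system within $\delta$ of the model has size $\Theta(\epsilon^{-r}(1+\delta/\sqrt\epsilon)^{nd-r})$.

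## 1. Introduction

A designer with several competing objectives often prepares a list of controllers and leaves the final choice to a user. The list is computed from an estimated model, but it should offer every efficient tradeoff that the real system admits. Better models and longer lists are both expensive, so one would like to know how much of each is needed.

Jadbabaie et al. (2024) analyze this task for LQR. Their algorithm solves one Riccati equation for each point of an $h$-net of the weight simplex. With model error $\delta$, every Pareto-optimal loss vector is matched by a returned controller to within a constant multiple of

$$
\sigma^2n\,\Gamma^{29}\frac{\bar\tau^8}{(1-\bar\gamma^2)^4}\,(h+\delta), \tag{1}
$$

provided $h$ and $\delta$ are small. Here $\sigma^2$ is the noise variance, $\Gamma$ bounds the problem data and Riccati solutions, and $\bar\tau\ge1$ and $\bar\gamma<1$ measure closed-loop stability. They leave the correct prefactor open.

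The rate in $\delta$ also deserves attention. With one objective, certainty equivalence loses only $O(\delta^2)$, because the gradient vanishes at the optimum (Mania et al. 2019). At a Pareto optimum the individual gradients need not vanish, which suggests that several objectives force a linear rate. We show when this is so and when it is not.

### 1.1. Our Contributions

All results concern static linear gains and sufficiently small errors.

**Sharp error of certainty equivalence** (Theorems 1 and 2). We let the weights leave the simplex by a distance $\eta\ge0$. When $h,\delta,\eta$ are at most small multiples of $1/\Gamma$, the worst-case error over instances and $h$-nets is

$$
\sigma^2n\,\Gamma^3\Big(h+\frac{\delta^2}{\delta+\eta}\Big)
$$

up to an absolute constant, for $n\ge2$ and $\Gamma\ge6$. The case $\eta=0$ replaces the prefactor in (1) by $\sigma^2n\Gamma^3$, which is best possible in terms of $\Gamma$. A fixed $\eta>0$ makes the dependence on $\delta$ quadratic.

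**A first-order barrier** (Theorem 3). Suppose the model has an invertible state matrix or an input matrix of full column rank, and its front is not a point. Then nonnegative weights incur error $\Omega(\delta)$, however fine the grid. Moreover, no method locates the front to within $o(\delta)$ in Hausdorff distance.

**List size versus model error** (Theorem 4). For almost every stabilizable model, the optimal list size is $\Theta(\epsilon^{-r}(1+\delta/\sqrt\epsilon)^{nd-r})$, with constants depending on the instance. Model error therefore costs only a constant factor up to $\delta=\sqrt\epsilon$. When $r<nd$, no method can extend this range. Corollary 1 gives the corresponding lower bounds for learning from a trajectory of bounded average energy.

### 1.2. Related Work

To our knowledge, (1) is the best previous guarantee for this problem, and no lower bounds were known.

**Perturbation of LQR.** Mania et al. (2019) prove the quadratic gap for one objective. Simchowitz and Foster (2020) express it through the norm of the Riccati solution. Their lower bound uses perturbations that preserve the closed-loop matrix, an idea we reuse in Lemma 5. We compare systems through their closed-loop responses, following Dean et al. (2020). Newton et al. (2026) give frequency-domain bounds for the Riccati equation itself.

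**Learning Pareto fronts.** Súkeník and Lampert (2022) show that the empirical Pareto set nearly dominates the true one, with error linear in the uniform estimation error. They also show that the reverse approximation can fail. For smooth objectives, Wegel et al. (2025) obtain second-order bounds on the weighted sum and first-order bounds on each objective. We obtain second-order bounds on each objective by changing the weight. The new weight comes from the variational argument of Brøndsted and Rockafellar (1965) and Ekeland (1974).

**Sizes of covers.** Approximate Pareto sets for known objectives are studied by Papadimitriou and Yannakakis (2000) and, under convexity, by Compton et al. (2026). Anderson et al. (2000) and Preiss and Sukhatme (2021) cover a family of plants by finitely many controllers. Theorem 4 treats both requirements at once.

## 2. Preliminaries and Notation

Let $\Delta$ be the probability simplex in $\mathbb R^m$, with vertices $e_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For transfer functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $H_2$ and $H_\infty$ norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The constants in $O,\Omega,\Theta$ may depend on the instance.

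### 2.1. Multi-Objective LQR

A system $\theta=[A\ \ B]\in\mathbb R^{n\times(n+d)}$ evolves as $x_{t+1}=Ax_t+Bu_t+\xi_t$, with independent $\xi_t\sim N(0,\sigma^2I)$ and $\sigma>0$. There are $m$ cost matrices $C_i=\operatorname{diag}(Q_i,R_i)$, scaled so that $C_i\succeq I$. Let $\mathcal L_i^\theta(K)$ be the long-run average of $x_t^\top Q_ix_t+u_t^\top R_iu_t$ under $u_t=Kx_t$. We set it to $+\infty$ if $K$ does not stabilize $\theta$, and write $\vec{\mathcal L}^\theta=(\mathcal L^\theta_i)_{i\le m}$.

For any $v\in\mathbb R^m$, put $C_v=\operatorname{diag}(Q_v,R_v)=\sum_iv_iC_i$. On stabilizing gains, put $\mathcal L_v^\theta=\sum_iv_i\mathcal L_i^\theta$. If $\theta$ is stabilizable and $C_v\succ0$, then $\mathcal L_v^\theta$ has a unique minimizer $K_v^\theta$, with Riccati solution $P_v^\theta$. This gain also minimizes the total noiseless cost from each initial state $x$ over all input sequences, and the minimum is $x^\top P_v^\theta x$ (Anderson and Moore 2007).

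The available model is $\hat\theta=[\hat A\ \ \hat B]$. A hat abbreviates the superscript $\hat\theta$.

### 2.2. Approximating the Pareto Front

The set of Pareto-optimal stabilizing gains is $\mathsf{PF}(\theta)=\{K_w^\theta:w\in\Delta\}$ (Mäkilä 1989, Khargonekar and Rotea 1991). The quantity bounded in (1) is the covering error of a set of gains $\mathcal K$:

$$
\mathsf{err}(\mathcal K,\theta)=\sup_{K\in\mathsf{PF}(\theta)}\ \inf_{K'\in\mathcal K}\ \max_i\big|\mathcal L_i^\theta(K')-\mathcal L_i^\theta(K)\big|.
$$

Dropping the absolute value gives the one-sided error $\mathsf{err}^+$. We write $\mathsf{err}^H$ for the $\ell_\infty$ Hausdorff distance between $\vec{\mathcal L}^\theta(\mathcal K)$ and $\vec{\mathcal L}^\theta(\mathsf{PF}(\theta))$. Thus $\mathsf{err}^+\le\mathsf{err}\le\mathsf{err}^H$.

Identify gains with vectors in $\mathbb R^{nd}$. Let $G(\theta,w)\in\mathbb R^{nd\times m}$ have columns $\nabla\mathcal L_i^\theta(K_w^\theta)$, so that $G(\theta,w)w=0$.

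**Definition 1.** The *dimension* of the front is $r(\theta)=\max_{w\in\Delta}\operatorname{rank}G(\theta,w)$. A stabilizable model $\hat\theta$ is *regular* if $r(\theta)\le r(\hat\theta)$ for all $\theta$ near $\hat\theta$.

By Lemma 4, $r(\theta)$ is the largest rank of the derivative of $w\mapsto K_w^\theta$. It is at most $\min\{m-1,nd\}$, and a model attaining this value is regular. For any costs, almost every stabilizable model is regular (Lemma 6).

## 3. Main Results

**Algorithm.** For $\eta\ge0$, define

$$
\Delta_\eta=\Big\{v\in\mathbb R^m:\ \sum_iv_i=1,\ \|v\|_1\le1+\eta\Big\}.
$$

These are the vectors that sum to one and lie within $\ell_1$ distance $\eta$ of $\Delta$. Take an $h$-net $W\subseteq\Delta_\eta$ in $\ell_1$, and return $\hat{\mathcal K}_W=\{\hat K_v:v\in W\}$. For $\eta\le1/4$, a volume argument gives such a net with $|W|\le(1+5/h)^{m-1}$. The algorithm of Jadbabaie et al. (2024) is the case $\eta=0$.

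**Uniform constants.** Call an instance *$\Gamma$-bounded* if $\theta$ is stabilizable, $C_i\preceq\Gamma I$ for all $i$, and $P_w^\theta\preceq\Gamma I$ for all $w\in\Delta$. The constant $\Gamma$ in (1) has these properties.

**Theorem 1.** *Suppose the instance is $\Gamma$-bounded, $\|\hat\theta-\theta\|\le\delta$, and*

$$
0<\delta\le\frac1{48\Gamma},\qquad 0<h\le\frac1{4\Gamma},\qquad 0\le\eta\le\frac1{4\Gamma}. \tag{2}
$$

*Then every gain in $\hat{\mathcal K}_W$ is well defined and stabilizes $\theta$, and*

$$
\mathsf{err}(\hat{\mathcal K}_W,\theta)\lesssim\sigma^2n\Gamma^3\Big(h+\frac{\delta^2}{\delta+\eta}\Big). \tag{3}
$$

*Moreover, $\mathsf{err}^+(\hat{\mathcal K}_W,\theta)\lesssim\sigma^2n\Gamma^3(h+\Gamma\delta^2)$ and $\mathsf{err}^H(\hat{\mathcal K}_W,\theta)\lesssim\sigma^2n\Gamma^3(h+\delta+\eta)$.*

Taking $\eta=1/(4\Gamma)$ gives covering error $O(h+\delta^2)$, with no nondegeneracy condition on the front. Both terms in (3) are necessary.

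**Theorem 2.** *Let $n\ge2$ and $\Gamma\ge6$, and assume (2). There are $\Gamma$-bounded instances with $m=2$ and $d\le n$ having the following properties.*

*(a) For one instance and a model with $\|\hat\theta-\theta\|\le\delta$, every $W\subseteq\Delta_\eta$ gives $\mathsf{err}(\hat{\mathcal K}_W,\theta)\gtrsim\sigma^2n\Gamma^3\delta^2/(\delta+\eta)$.*

*(b) For another instance, with $\hat\theta=\theta$, some equally spaced $h$-net $W$ gives $\mathsf{err}(\hat{\mathcal K}_W,\theta)\gtrsim\sigma^2n\Gamma^3h$.*

**Limits for all methods.** The remaining results fix the costs and the model, and allow arbitrary sets of gains.

**Assumption 1.** The model $\hat\theta$ is stabilizable. In addition, $\hat A$ is invertible or $\hat B$ has full column rank.

**Theorem 3.** *Suppose Assumption 1 holds and $\mathsf{PF}(\hat\theta)$ is not a single point. There is $c>0$ such that, for every sufficiently small $\delta>0$, some $\theta_\delta$ with $\|\theta_\delta-\hat\theta\|\le\delta$ satisfies:*

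*(a) $\mathsf{err}(\mathsf{PF}(\hat\theta),\theta_\delta)\ge c\delta$;*

*(b) $\max\{\mathsf{err}^H(\mathcal K,\hat\theta),\mathsf{err}^H(\mathcal K,\theta_\delta)\}\ge c\delta$ for every set of gains $\mathcal K$.*

So any method with covering error $o(\delta)$ must return gains that its own model regards as dominated. Negative weights supply such gains.

Let $N(\epsilon,\delta)$ be the least size of a list $\mathcal K$ with $\mathsf{err}(\mathcal K,\theta)\le\epsilon$ whenever $\|\theta-\hat\theta\|\le\delta$. Define $N^+\le N$ in the same way using $\mathsf{err}^+$.

**Theorem 4.** *Suppose Assumption 1 holds, and let $r=r(\hat\theta)$. There are $c,c',\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $0\le\delta\le\epsilon_0$,*

$$
N^+(\epsilon,\delta)\ \ge\ c\,\epsilon^{-r}\Big(1+\frac\delta{\sqrt\epsilon}\Big)^{nd-r}.
$$

*If $\hat\theta$ is also regular, then*

$$
N(\epsilon,\delta)\ \le\ c'\,\epsilon^{-r}\Big(1+\frac\delta{\sqrt\epsilon}\Big)^{nd-r}.
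$$

Suppose $r=m-1<nd$. This holds, for example, with two objectives, $nd\ge2$, and a front that is not a point. Theorem 1 attains error $\epsilon$ with $O(\epsilon^{-r})$ gains and model error of order $\sqrt\epsilon$. Theorem 4 shows that no method uses fewer gains in order of magnitude. It also shows that no method with that many gains tolerates a larger order of model error.

**Learning from a trajectory.** Consider a learner that starts from a fixed state, chooses $T$ inputs adaptively and possibly at random, and then returns a list. Here $\hat\theta$ is the center of the class of possible systems.

**Corollary 1.** *Suppose Assumption 1 holds. Fix a neighborhood of $\hat\theta$ and $\kappa>0$, and let $T\ge1$ and $0<\epsilon\le1$. Assume the learner satisfies $\mathbb E_{\hat\theta}\sum_{t<T}(|x_t|^2+|u_t|^2)\le\kappa T$.*

*(a) If it returns at most $N$ gains and attains $\mathsf{err}^+\le\epsilon$ with probability at least $3/4$ on every system in the neighborhood, then $N=\Omega\big(\epsilon^{-r}(1+(T\epsilon)^{-1/2})^{nd-r}\big)$.*

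*(b) If $\mathsf{PF}(\hat\theta)$ is not a point and the learner attains $\mathsf{err}^H\le\epsilon$ with probability at least $3/4$ on every such system, then $T=\Omega(\epsilon^{-2})$.*

Given an estimator with the usual error $O(T^{-1/2})$, Theorem 1 covers the front after $O(1/\epsilon)$ steps. The bound (1) requires order $1/\epsilon^2$ steps.

*Proof sketch.* A true Pareto optimum is $O(\delta^2)$-suboptimal for its weighted objective on the model. A variational argument finds a nearby weight whose model optimum has almost the same loss vector. This weight may lie outside the simplex. For Theorem 4, matching a Pareto point fixes the gain to precision $\epsilon$ in $r$ directions and to precision $\sqrt\epsilon$ in the other $nd-r$. Model error can move the front by order $\delta$ in each of those other directions.

## 4. Perturbation Theory for the Pareto Front

### 4.1. Closed-Loop Responses

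In Sections 4.1 and 4.2 we assume the hypotheses of Theorem 1 and omit the superscript $\theta$. All losses are proportional to $\sigma^2$, so we take $\sigma=1$. Fix $w\in\Delta$ and define

$$
\Phi_K(z)=C_w^{1/2}\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1},\qquad D=(\hat\theta-\theta)C_w^{-1/2},\qquad M_v=C_w^{-1/2}C_vC_w^{-1/2}.
$$

Then $\|D\|\le\delta$, $M_w=I$, and $\|M_v\|\le\Gamma\|v\|_1$. In particular, $\frac12I\preceq M_v\preceq\frac32I$ on

$$
\mathcal U=\Big\{v:\ \sum_iv_i=1,\ \|v-w\|_1\le\frac1{2\Gamma}\Big\}.
$$

For stabilizing $K$, let $X_K$ solve $X_K=Q_w+K^\top R_wK+(A+BK)^\top X_K(A+BK)$. Parseval's identity gives $x^\top X_Kx=\|\Phi_Kx\|_2^2$ and $\mathcal L_v(K)=\langle\Phi_K,M_v\Phi_K\rangle$.

Column $j$ of $C_w^{-1/2}\Phi_K$ encodes the noiseless state–input trajectory starting at the $j$th basis vector. The square-summable trajectories from that state form an affine space, and for $v\in\mathcal U$ the gain $K_v$ minimizes the quadratic cost on it. The cross term therefore vanishes when we expand around the minimizer:

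$$
\mathcal L_v(K)-\mathcal L_v(K_v)=\big\langle\Phi_K-\Phi_{K_v},\,M_v(\Phi_K-\Phi_{K_v})\big\rangle. \tag{4}
$$

The same definitions and identities apply to the model.

**Lemma 1.** *If $K$ stabilizes $\theta$, then $\|\Phi_K\|_\infty\le2\|X_K\|$. If also $\delta\|\Phi_K\|_\infty\le1/2$, then $K$ stabilizes $\hat\theta$, $\hat X_K\preceq4X_K$, $\|\hat\Phi_K\|_\infty\le2\|\Phi_K\|_\infty$, and*

$$
\hat\Phi_K-\Phi_K=\hat\Phi_KD\Phi_K=\Phi_KD\hat\Phi_K. \tag{5}
$$

*The statement remains true with the two systems exchanged and $D$ replaced by $-D$.*

The proof is in the appendix. Since $X_{K_w}=P_w\preceq\Gamma I$, the lemma shows that $K_w$ stabilizes $\hat\theta$ and that $\hat X_{K_w}\preceq4\Gamma I$. Hence $\hat K_v$ exists for $v\in\mathcal U$, and its optimality gives

$$
\tfrac12\hat X_{\hat K_v}\preceq\hat P_v\preceq\tfrac32\hat X_{K_w}\preceq6\Gamma I.
$$

Thus $\|\hat\Phi_{\hat K_v}\|_\infty\le24\Gamma$, and (2) lets us apply Lemma 1 in the other direction. Every gain in $\mathcal G=\{K_w\}\cup\{\hat K_v:v\in\mathcal U\}$ therefore stabilizes both systems and satisfies

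$$
\|\Phi_K\|_\infty,\ \|\hat\Phi_K\|_\infty\le48\Gamma,\qquad \|\Phi_K\|_2^2,\ \|\hat\Phi_K\|_2^2\le48n\Gamma. \tag{6}
$$

Set $\varrho(K,K')=\|\hat\Phi_K-\hat\Phi_{K'}\|_2$ and $\omega=\Gamma\delta\sqrt{n\Gamma}$. The next lemma says that the model accurately predicts the difference in loss between nearby gains.

**Lemma 2.** *Let $K,K'\in\mathcal G$ and $v\in\mathbb R^m$. Put $Y=\mathcal L_v(K)-\mathcal L_v(K')$ and $\hat Y=\hat{\mathcal L}_v(K)-\hat{\mathcal L}_v(K')$. Then*

$$
|Y|+|\hat Y|\lesssim\|M_v\|\sqrt{n\Gamma}\,\varrho(K,K'),\qquad |Y-\hat Y|\lesssim\|M_v\|\,\omega\,\varrho(K,K').
$$

*Proof.* Write $a=\Phi_K$, $b=\Phi_{K'}$, and $\varrho=\varrho(K,K')$. By (5), $(I+\hat aD)a=\hat a$ and $b(I+D\hat b)=\hat b$. Consequently,

$$
\hat a-\hat b=(I+\hat aD)(a-b)(I+D\hat b).
$$

By (6), each outer factor is within $48\Gamma\delta\le1$ of the identity in $H_\infty$. The same identity with the systems exchanged gives $\|a-b\|_2\le4\varrho$. It follows that $\|(\hat a-\hat b)-(a-b)\|_2\lesssim\Gamma\delta\varrho$. Equations (5) and (6) also give $\|\hat a-a\|_2+\|\hat b-b\|_2\lesssim\omega$.

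Both claims now follow from Cauchy–Schwarz, applied to $Y=\langle a-b,M_v(a+b)\rangle$, to its analogue for $\hat Y$, and to

$$
\hat Y-Y=\big\langle(\hat a-\hat b)-(a-b),M_v(a+b)\big\rangle+\big\langle\hat a-\hat b,M_v(\hat a-a+\hat b-b)\big\rangle.\qquad\square
$$

**Lemma 3.** *(a) We have $\varrho(K_w,\hat K_w)\lesssim\omega$, and $|\mathcal L_i(K_w)-\mathcal L_i(\hat K_w)|\lesssim n\Gamma^3\delta$ for every $i$.*

*(b) On $\mathcal U$, the maps $v\mapsto\mathcal L_i(\hat K_v)$ and $v\mapsto\hat{\mathcal L}_i(\hat K_v)$ have $\ell_1$ Lipschitz constant $\lesssim n\Gamma^3$.*

*Proof.* For (a), use (4), Lemma 2 with $M_w=I$, and $\mathcal L_w(K_w)\le\mathcal L_w(\hat K_w)$ to obtain

$$
\varrho(K_w,\hat K_w)^2=\hat{\mathcal L}_w(K_w)-\hat{\mathcal L}_w(\hat K_w)\lesssim\omega\,\varrho(K_w,\hat K_w).
$$

For (b), add the model identities (4) for $v$ and $v'$, and apply Lemma 2:

$$
\varrho(\hat K_v,\hat K_{v'})^2\le\hat{\mathcal L}_{v-v'}(\hat K_{v'})-\hat{\mathcal L}_{v-v'}(\hat K_v)\lesssim\Gamma\|v-v'\|_1\sqrt{n\Gamma}\,\varrho(\hat K_v,\hat K_{v'}).
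$$

These inequalities bound $\varrho$ in each case. The bounds on the losses follow from the first part of Lemma 2, since $\|M_{e_i}\|\le\Gamma$. $\square$

### 4.2. Changing the Weight

**Proposition 1.** *Let $0<\eta\le1/(4\Gamma)$.*

*(a) Some $v\in\Delta_\eta$ with $\|v-w\|_1\le\eta$ satisfies $|\mathcal L_i(\hat K_v)-\mathcal L_i(K_w)|\lesssim\omega^2/\eta$ for all $i$.*

*(b) Some $v\in\Delta$ with $\|v-w\|_1\le\eta$ satisfies $\mathcal L_i(\hat K_v)-\mathcal L_i(K_w)\lesssim\omega^2/\eta$ for all $i$.*

*Proof.* For $v\in\mathcal U$, define

$$
g_i(v)=\hat{\mathcal L}_i(K_w)-\hat{\mathcal L}_i(\hat K_v),\qquad \phi(v)=\langle v,g(v)\rangle.
$$

By (4) and Lemma 3, $\phi(v)\ge\frac12\varrho(K_w,\hat K_v)^2$ and $\phi(w)\lesssim\omega^2$. If $\phi(w)=0$, then $K_w=\hat K_w$ and we take $v=w$. Otherwise set $\lambda=\phi(w)/\eta$.

Optimality of $\hat K_v$ and $\hat K_{v'}$ gives

$$
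\langle v'-v,g(v)\rangle\le\phi(v')-\phi(v)\le\langle v'-v,g(v')\rangle.
$$

Since $g$ is continuous, the derivative of $\phi$ at $v$ in a feasible direction $e$ is $\langle e,g(v)\rangle$.

Let $v$ minimize $\phi(v)+\lambda\|v-w\|_1$, over $\mathcal U$ for (a) and over $\mathcal U\cap\Delta$ for (b). Comparison with $w$ gives

$$
0\le\phi(v)\le\phi(w)\le\lambda,\qquad \|v-w\|_1\le\eta.
$$

In particular, the norm constraint defining $\mathcal U$ is inactive.

In case (a), both directions $\pm(e_i-v)$ are feasible, and they have $\ell_1$ norm at most $3$. Hence $|g_i(v)-\phi(v)|\le3\lambda$, so $|g_i(v)|\le4\lambda$. In case (b), the direction $e_i-v$ is feasible, so $g_i(v)\ge-3\lambda$.

Finally, $\phi(v)\le\phi(w)$ implies $\varrho(K_w,\hat K_v)\lesssim\omega$. Lemma 2 then gives

$$
\big|\mathcal L_i(K_w)-\mathcal L_i(\hat K_v)-g_i(v)\big|\lesssim\Gamma\omega^2\le\omega^2/\eta.
$$

Since $\lambda\lesssim\omega^2/\eta$, both claims follow. $\square$

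### 4.3. Local Geometry

The following facts are proved in the appendix. They do not use the hypotheses of Theorem 1.

**Lemma 4.** *Let $\theta$ be stabilizable and $w\in\Delta$. Then $K_w^\theta$ is the only stabilizing stationary point of $\mathcal L_w^\theta$, and every stabilizing $K$ satisfies*

$$
\mathcal L_w^\theta(K)-\mathcal L_w^\theta(K_w^\theta)\ge\sigma^2\|K-K_w^\theta\|_F^2. \tag{7}
$$

*The optimal gain is analytic in the system and the weight near $(\theta,w)$. Its derivative in the weight is $-H^{-1}G(\theta,w)$, where $H=\nabla^2\mathcal L_w^\theta(K_w^\theta)\succ0$.*

**Lemma 5.** *Under Assumption 1, the derivative of $\theta\mapsto K_w^\theta$ at $\hat\theta$ is onto $\mathbb R^{d\times n}$ for every $w\in\Delta$.*

**Lemma 6.** *For stabilizable $\hat\theta$ and $0<\zeta\le1$, the set $\mathsf{PF}(\hat\theta)$ can be covered by $O(\zeta^{-r(\hat\theta)})$ balls of radius $\zeta$. For fixed costs, almost every stabilizable model is regular.*

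## 5. Proofs of Main Results

### 5.1. Certainty Equivalence

*Proof of Theorem 1.* Take $\sigma=1$. Each $v\in W$ is within $\eta$ of some $w\in\Delta$, and so belongs to the set $\mathcal U$ for that $w$. By Section 4.1, $\hat K_v$ exists and stabilizes $\theta$. By Lemma 3, its loss vector is at distance $\lesssim n\Gamma^3(\delta+\eta)$ from that of $K_w$.

Conversely, fix $w\in\Delta$. If $\eta\le\delta$, take $v=w$ and use Lemma 3(a). Otherwise take $v$ from Proposition 1(a). Since $\omega^2=n\Gamma^3\delta^2$, in both cases

$$
\max_i|\mathcal L_i(\hat K_v)-\mathcal L_i(K_w)|\lesssim n\Gamma^3\frac{\delta^2}{\delta+\eta}.
$$

Choose $v'\in W$ with $\|v'-v\|_1\le h$. Then $v'\in\mathcal U$ by (2). By Lemma 3(b), replacing $v$ with $v'$ adds an error $\lesssim n\Gamma^3h$. This proves (3), and together with the first paragraph it proves the Hausdorff bound.

For $\mathsf{err}^+$, apply Proposition 1(b) with parameter $1/(4\Gamma)$. The resulting weight lies in $\Delta\subseteq\Delta_\eta$, so it can be rounded to $W$ in the same way. $\square$

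*Proof of Theorem 2.* Take $\sigma=1$ and $b=2/\Gamma\le1/3$. We will choose $0\le\alpha\le1/192$ and $0<\ell\le\Gamma-1$. Consider a scalar state with two inputs:

$$
A=\hat A=1,\qquad B=(b_1,b_2)=b(1-\alpha,1+\alpha),\qquad \hat B=(b,b).
$$

The costs are $Q_1=Q_2=1$, $R_1=I$, and $R_2=\operatorname{diag}(1,1+\ell)$.

The full instance consists of $n'=\lfloor n/2\rfloor$ independent copies of this block. The remaining states have zero dynamics, no inputs, and unit costs. All optimal gains act separately and identically on the copies, and $\|\hat\theta-\theta\|=\sqrt2\,b\alpha$.

**Solving one block.** The weight $(1-p,p)$ belongs to $\Delta_\eta$ exactly when $-\eta/2\le p\le1+\eta/2$. Put $s=1/(1+\ell p)$ and $\beta=b_1^2+sb_2^2$. The Riccati equation reduces to $\beta P^2=1+\beta P$. Thus $\gamma=1/P\in(0,1)$ solves $\gamma^2=\beta(1-\gamma)$ and increases with $\beta$. The optimal gain is $-(\gamma/\beta)(b_1,sb_2)^\top$, the closed-loop pole is $1-\gamma$, and

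$$
\frac\gamma{2-\gamma}=\psi(\beta),\qquad\text{where }\psi(\beta)=\sqrt{\frac\beta{\beta+4}}.
$$

Also $P\le1+\beta^{-1/2}\le1+1/b_1\le\Gamma$, so the instance is $\Gamma$-bounded.

For a gain $-(k_1,k_2)^\top$ with true closed-loop pole $1-\gamma'$, the second input has variance $V=k_2^2/(\gamma'(2-\gamma'))$. Normalize it as $\nu=4b^2V/\psi(2b^2)$. We have $\mathcal L_2-\mathcal L_1=n'\ell V$ and $\psi(2b^2)\ge b/2$. Any two such gains therefore satisfy

$$
\max_i|\mathcal L_i(K)-\mathcal L_i(K')|\ge\frac{n'\ell\,\Gamma}{32}\,|\nu(K)-\nu(K')|. \tag{8}
$$

The true optimum for $p=0$ has

$$
\nu^*=\frac{(1+\alpha)^2}{(1+\alpha^2)^2}\cdot\frac{\psi(2b^2(1+\alpha^2))}{\psi(2b^2)}\ge1+\alpha.
$$

To describe the model optima, set

$$
\mu=\frac{s-1}{s+1}=-\frac{\ell p}{2+\ell p}\in(-1,1).
$$

Then $\hat\beta=2b^2/(1-\mu)$, and the model's gain is $-\frac{\hat\gamma}{2b}(1-\mu,1+\mu)^\top$. On the true system this gain has $\gamma'=\hat\gamma(1+\alpha\mu)\in(0,2)$, and

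$$
\psi(2b^2)\,\nu(\mu)=\frac{(1+\mu)^2\hat\gamma^2}{\gamma'(2-\gamma')}=\frac{(1+\mu)^2}{1+\alpha\mu}\cdot\frac{\hat\gamma}{2-\hat\gamma(1+\alpha\mu)}. \tag{9}
$$

Both factors on the right increase with $\mu$.

**Part (a).** Choose $\alpha=\Gamma\delta/4$ and $\ell=\Gamma\delta/(16(\delta+\eta))$. Then $\|\hat\theta-\theta\|\le\delta$ and $\ell\eta\le\alpha/4$. Every allowed weight has $\mu\le\ell\eta/(4-\ell\eta)\le\alpha/8$.

At $\mu=\alpha/8$ we have $\hat\gamma\le\hat\beta^{1/2}<1/2$. So $\hat\gamma\le\gamma'\le1$, which gives $\gamma'(2-\gamma')\ge\hat\gamma(2-\hat\gamma)$. By (9),

$$
\nu(\mu)\le(1+\mu)^2\frac{\psi(\hat\beta)}{\psi(2b^2)}\le\frac{(1+\mu)^2}{\sqrt{1-\mu}}\le1+4\mu=1+\frac\alpha2.
$$

By monotonicity, every returned gain has $\nu\le\nu^*-\alpha/2$. By (8), the error is at least $2^{-12}n'\Gamma^3\delta^2/(\delta+\eta)$.

**Part (b).** Choose $\alpha=0$ and $\ell=\Gamma-1$, so that $\nu^*=1$. Let $W$ consist of the allowed weights with $p\in h/4+(h/2)\mathbb Z$. This is an $h$-net. Each of its points has $|p|\ge h/4$, and hence $|\mu|\ge\ell h/9$.

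Equation (9) now reads $\nu(\mu)=(1+\mu)^2\psi(2b^2/(1-\mu))/\psi(2b^2)$. This is at least $1+\mu$ for $\mu>0$ and at most $1+\mu$ for $\mu<0$. By (8), the error is at least $n'\ell^2\Gamma h/288\gtrsim n\Gamma^3h$. $\square$

### 5.2. The First-Order Barrier

*Proof of Theorem 3.* Let $K^*=\hat K_w$ maximize $\hat{\mathcal L}_1$ over the compact set $\mathsf{PF}(\hat\theta)$. This set has more than one point, so $K^*$ is not the unique minimizer of $\hat{\mathcal L}_1$. By Lemma 4, $\nabla\hat{\mathcal L}_1(K^*)\ne0$.

By Lemma 5, there are $c>0$ and a direction $\dot\theta$ of unit norm such that $\theta_\delta=\hat\theta+\delta\dot\theta$ and $K_\delta=K_w^{\theta_\delta}$ satisfy

$$
\hat{\mathcal L}_1(K_\delta)=\hat{\mathcal L}_1(K^*)+4c\delta+O(\delta^2).
$$

Suppose $\mathsf{err}(\mathcal K,\theta_\delta)<c\delta$. Then some $K'\in\mathcal K$ matches every loss of $K_\delta$ under $\theta_\delta$ to within $c\delta$. By (7), $\|K'-K_\delta\|_F=O(\sqrt\delta)$. On a fixed ball around $K^*$, the gradient of $\hat{\mathcal L}_1-\mathcal L_1^{\theta_\delta}$ is $O(\delta)$. Hence, for small $\delta$,

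$$
\hat{\mathcal L}_1(K')\ge\hat{\mathcal L}_1(K_\delta)-c\delta-O(\delta^{3/2})\ge\max_{K\in\mathsf{PF}(\hat\theta)}\hat{\mathcal L}_1(K)+c\delta.
$$

This is impossible when $\mathcal K=\mathsf{PF}(\hat\theta)$, which proves (a). For general $\mathcal K$ it gives $\mathsf{err}^H(\mathcal K,\hat\theta)\ge c\delta$, which proves (b). $\square$

### 5.3. List Size and Sample Size

We prove the lower bound in an averaged form, which also applies to randomized learners.

**Proposition 2.** *Under Assumption 1, for each sufficiently small $\delta\ge0$ there is a distribution $\pi_\delta$ on $\{\theta:\|\theta-\hat\theta\|\le\delta\}$ with the following property. For every finite list $\mathcal K$ and every $0<\epsilon\le1$,*

$$
\pi_\delta\{\theta:\mathsf{err}^+(\mathcal K,\theta)\le\epsilon\}=O\Big(|\mathcal K|\,\epsilon^r\big(1+\delta/\sqrt\epsilon\big)^{-(nd-r)}\Big).
$$

*Proof.* We first build coordinates along and across the front. Rank is lower semicontinuous, so some $w_0\in\Delta$ with positive entries makes $G=G(\hat\theta,w_0)$ have rank $r$. Since $Gw_0=0$, restricting $G$ to vectors with zero sum does not change its range. Choose $S\in\mathbb R^{m\times r}$ with zero column sums and $GS$ injective, and put $w(s)=w_0+Ss$.

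By Lemma 4, the derivative of $s\mapsto\hat K_{w(s)}$ at zero is $-H^{-1}GS$. The derivative of the corresponding model loss vector is $-G^\top H^{-1}GS$. Both are injective, because $S^\top G^\top H^{-1}GS\succ0$.

By Lemma 5, we can choose an affine family $\theta(y)$, for $y\in\mathbb R^{nd-r}$, such that $\|\theta(y)-\hat\theta\|\le|y|$ and

$$
\Psi(s,y)=K_{w(s)}^{\theta(y)}
$$

has an invertible derivative at the origin. By continuity of the derivatives, there are $c_0,\delta_0>0$ such that $\min_iw_i(s)\ge c_0$ and

$$
\|\Psi(s,y)-\Psi(s',y')\|_F\ge c_0|y-y'|, \tag{10}
$$

$$
\big\|\vec{\mathcal L}^{\theta(y)}(\Psi(s,y))-\vec{\mathcal L}^{\theta(y)}(\Psi(s',y))\big\|_\infty\ge c_0|s-s'|, \tag{11}
$$

whenever $|s|,|s'|,|y|,|y'|\le\delta_0$. For $\delta\le\delta_0$, draw $s$ and $y$ independently and uniformly from the balls of radii $\delta_0$ and $\delta$. A ball of dimension or radius zero is a single point. Let $\pi_\delta$ be the law of $\theta(y)$.

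Say that a gain $K$ *serves* $(s,y)$ if

$$
\mathcal L_i^{\theta(y)}(K)-\mathcal L_i^{\theta(y)}(\Psi(s,y))\le\epsilon\qquad\text{for all }i.
$$

Fix $K$. If it serves $(s,y)$, then (7) gives $\|K-\Psi(s,y)\|_F\le\sqrt\epsilon/\sigma$. By (10), the values of $y$ in served pairs form a set of diameter $O(\sqrt\epsilon)$. This set has probability $O((1+\delta/\sqrt\epsilon)^{-(nd-r)})$.

Next fix $y$ as well. For a served pair, the $m$ differences above are at most $\epsilon$, and their $w(s)$-weighted sum is nonnegative. Each is therefore at least $-\epsilon/c_0$. By (11), the served values of $s$ form a set of diameter $O(\epsilon)$, which has probability $O(\epsilon^r)$.

So one gain serves the random pair with probability $O(\epsilon^r(1+\delta/\sqrt\epsilon)^{-(nd-r)})$. If $\mathsf{err}^+(\mathcal K,\theta(y))\le\epsilon$, then for every $s$ some member of $\mathcal K$ serves $(s,y)$. A union bound completes the proof. $\square$

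*Proof of Theorem 4.* A list that works for every system in the ball makes the probability in Proposition 2 equal to one. This gives the lower bound.

For the upper bound, let $q=nd$ and $\zeta=\delta+\sqrt\epsilon$. For each set $J$ of $r$ coordinates of $\mathbb R^q$, define the lattice

$$
\Lambda_J=(\epsilon\mathbb Z)^J\times(\sqrt\epsilon\,\mathbb Z)^{J^c}.
$$

Let $\mathcal K$ consist of the points of $\bigcup_J\Lambda_J$ within distance $c_1\zeta$ of $\mathsf{PF}(\hat\theta)$, where $c_1$ is a sufficiently large constant. By Lemma 6,

$$
|\mathcal K|=O\big(\zeta^{-r}(\zeta/\epsilon)^r(\zeta/\sqrt\epsilon)^{q-r}\big)=O\big(\epsilon^{-r}(1+\delta/\sqrt\epsilon)^{q-r}\big).
$$

By compactness, all gains sufficiently near $\mathsf{PF}(\hat\theta)$ stabilize all systems sufficiently near $\hat\theta$. The first two derivatives of the losses are uniformly bounded there.

Fix $\|\theta-\hat\theta\|\le\delta$ and $K=K_w^\theta$. Lemma 4 gives $\|K-\hat K_w\|_F=O(\delta)$, uniformly in $w$. By regularity, $G=G(\theta,w)$ has rank at most $r$. Choose a matrix $F\in\mathbb R^{r\times q}$ of rank $r$ whose row space contains the columns of $G$. Choose the set of columns $J$ that maximizes $|\det F_J|$. By Cramer's rule, all entries of $F_J^{-1}F_{J^c}$ have magnitude at most one. (If $r=0$, take $J=\emptyset$.)

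We round $K$ to $\Lambda_J$ in two steps. First, let $Z_{J^c}$ be the change that rounds the coordinates in $J^c$ to the nearest multiples of $\sqrt\epsilon$, and set $Z_J=-F_J^{-1}F_{J^c}Z_{J^c}$. Then $|Z|=O(\sqrt\epsilon)$ and $G^\top Z=0$. Second, round the coordinates in $J$ of $K+Z$ to multiples of $\epsilon$, using a change $Z'$ with $|Z'|=O(\epsilon)$.

The point $K'=K+Z+Z'$ lies in $\Lambda_J$ and is within $O(\zeta)$ of $\hat K_w$, so it belongs to $\mathcal K$. Taylor's theorem gives

$$
\vec{\mathcal L}^\theta(K')-\vec{\mathcal L}^\theta(K)=G^\top Z'+O(|Z+Z'|^2)=O(\epsilon).
$$

Rescaling $\epsilon$ by a constant proves the bound. $\square$

*Proof of Corollary 1.* Let $\mathbb P_\theta$ be the law of the trajectory and the returned list. Put $\delta=c_2/\sqrt T$, where $c_2\le\sigma/(2\sqrt\kappa)$ is small enough for the given neighborhood, Theorem 3, and Proposition 2. If $\|\theta-\hat\theta\|\le\delta$, the chain rule for relative entropy gives

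$$
\mathrm{KL}(\mathbb P_{\hat\theta}\,\|\,\mathbb P_\theta)=\frac1{2\sigma^2}\,\mathbb E_{\hat\theta}\sum_{t<T}\Big|(\theta-\hat\theta)\begin{bmatrix}x_t\\u_t\end{bmatrix}\Big|^2\le\frac18.
$$

By Pinsker's inequality, the total variation distance is at most $1/4$. So for each such $\theta$, a list drawn under $\mathbb P_{\hat\theta}$ meets the guarantee for $\theta$ with probability at least $1/2$.

For (a), average over $\theta\sim\pi_\delta$ and apply Proposition 2. For (b), the list has Hausdorff error at most $\epsilon$ for both $\hat\theta$ and $\theta_\delta$ with probability at least $1/4$. Theorem 3(b) then gives $\epsilon\ge c\,c_2/\sqrt T$. $\square$

## 6. Conclusion

For a nontrivial front satisfying our rank condition, locating the front in Hausdorff distance requires a model as accurate as the target error. Covering it requires only the square root of that accuracy, once the weights may be slightly negative. When $r<nd$, a less accurate model forces a longer list, at the rate given by Theorem 4.

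Two questions remain. The constants in Theorems 3 and 4 depend on the instance, and we have not determined how they grow with the dimensions. We also do not know the optimal list size at irregular models, where a small perturbation raises the dimension of the front.

## Appendix. Omitted Proofs

*Proof of Lemma 1.* Let $L=A+BK$, $X=X_K$, and $|x|_X=|X^{1/2}x|$. For $|z|=1$ and $\xi\in\mathbb C^n$, put $x=(zI-L)^{-1}\xi$ and $y=\Phi_K(z)\xi$. The Lyapunov equation gives $|y|^2=|x|_X^2-|Lx|_X^2$, and $Q_w\succeq I$ gives $|y|\ge|x|$. Since $zx=Lx+\xi$, we have $0\le|x|_X-|Lx|_X\le|\xi|_X$. Therefore

$$
|y|^2\le2|\xi|_X|x|_X\le2\|X\|\,|\xi|\,|y|,
$$

which proves the first claim.

Next, observe that

$$
zI-\hat A-\hat BK=(I-D\Phi_K(z))(zI-L).
$$

By the maximum principle, $\|D\Phi_K(z)\|\le1/2$ for all $|z|\ge1$. Both factors are invertible there, so $K$ stabilizes $\hat\theta$. Moreover,

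$$
\hat\Phi_K=\Phi_K(I-D\Phi_K)^{-1}=(I-\Phi_KD)^{-1}\Phi_K.
$$

This gives (5). It also gives $|\hat\Phi_K(z)\xi|\le2|\Phi_K(z)\xi|$ on the unit circle, which implies the two remaining bounds. The argument is symmetric in the two systems. $\square$

*Proof of Lemma 4.* For stabilizing $K$, put $L=A+BK$ and define

$$
E_K=R_wK+B^\top X_KL,\qquad \Sigma_K=\sum_{t\ge0}L^t(L^t)^\top\succeq I.
$$

We use the cost difference identity of Fazel et al. (2018), which is also proved in the appendix of Jadbabaie et al. (2024). For stabilizing $K$ and $K'=K+Z$, it states that

$$
\mathcal L_w(K')-\mathcal L_w(K)=\sigma^2\operatorname{Tr}\Big(\Sigma_{K'}\big[2Z^\top E_K+Z^\top(R_w+B^\top X_KB)Z\big]\Big).
$$

Thus $\nabla\mathcal L_w(K)=2\sigma^2E_K\Sigma_K$, and a stationary point has $E_K=0$. At such a point the right side is at least $\sigma^2\|Z\|_F^2$. This proves uniqueness, (7), and $H\succ0$. Uniqueness holds by the same argument for every weight with $C_v\succ0$.

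The losses are rational in $(\theta,K)$ on the open set where $K$ stabilizes $\theta$. The remaining claims follow from the analytic implicit function theorem, applied to $\sum_iv_i\nabla\mathcal L_i^\theta(K)=0$. $\square$

*Proof of Lemma 5.* Write $K=\hat K_w$, $P=\hat P_w\succ0$, and $L=\hat A+\hat BK$. For a perturbation $(\dot A,\dot B)$, let $\dot E$ and $\dot X$ be the derivatives of $E_K$ and $X_K$ with $K$ held fixed. Differentiating the stationarity equation shows that the derivative $\dot K$ of the optimal gain satisfies $H\dot K=-2\sigma^2\dot E\,\Sigma_K$. It therefore suffices to show that $\dot E$ can be any matrix.

We may choose $\dot B$ and $\dot L=\dot A+\dot BK$ independently. The symmetric matrix $\dot X$ is a linear function of $\dot L$ alone, and

$$
\dot E=(\dot B^\top P+\hat B^\top\dot X)L+\hat B^\top P\dot L.
$$

If $\hat A$ is invertible, so is $L=(I+\hat BR_w^{-1}\hat B^\top P)^{-1}\hat A$. Taking $\dot L=0$ gives $\dot E=\dot B^\top PL$, which is arbitrary. If $\hat B$ has full column rank, taking $\dot B=-P^{-1}\dot X\hat B$ gives $\dot E=\hat B^\top P\dot L$, which is again arbitrary. $\square$

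*Proof of Lemma 6.* Let $r=r(\hat\theta)$ and $w\in\Delta$. Zero is a convex combination of the columns of $G(\hat\theta,w)$, and these span a space of dimension at most $r$. By Carathéodory's theorem, $G(\hat\theta,w)w'=0$ for some $w'\in\Delta$ with at most $r+1$ nonzero entries. Lemma 4 then gives $\hat K_w=\hat K_{w'}$. So $\mathsf{PF}(\hat\theta)$ is a Lipschitz image of finitely many simplices of dimension $r$, which proves the covering bound.

For the second claim, take an open ball of stabilizable systems. Choose $\theta_1$ in the ball and $w_1\in\Delta$ to maximize $\operatorname{rank}G(\theta_1,w_1)$. If this rank is zero, every system in the ball is regular. Otherwise, some minor of $G(\cdot,w_1)$ of that order is analytic and not identically zero, so it is nonzero almost everywhere on the ball. Wherever it is nonzero, $r(\theta)$ attains its maximum over the ball, and $\theta$ is regular. Countably many such balls cover the open set of stabilizable systems. $\square$
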